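# Optimal Private Aggregation of Trajectories, With and Without Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a route can be recovered, under user-level differential privacy, from $n$ trajectories of $m$ points each. At sampling resolution $r$, the optimal Fréchet error in the model of Ghazi et al. (PoPETs 2022) is
$$\Theta\Big(r+r\big(m\ln(1/\delta)/(\epsilon n)^2\big)^{1/3}\Big).$$
We also remove their assumption that the users are synchronized. Without it, one polynomial-time algorithm attains the same error on $O(1)$-packed routes, and another comes within a factor $O(\ln m)$ on all routes.

**Keywords:** trajectories, Fréchet distance, differential privacy, lower bounds

## 1 Introduction

Many people travel the same routes, and their location traces can reveal the shape of a bus line or a trail. Each trace is also sensitive. Differential privacy (DP) offers a way to publish the common route while limiting what is disclosed about any one traveler.

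Ghazi, Kamal, Kumar, Manurangsi, and Zhang [11] introduced this problem. In their model, each of $n$ users records $m$ points lying exactly on an unknown curve $C$, at resolution $r$. Every user's first step has length $\Omega(r)$. The users are also *synchronized*: their $j$th points all come from the same short stretch of $C$. The main result of [11] (Theorem 18 and Corollary 13) recovers $C$ to Fréchet error $O(r)$ when
$$n\gtrsim\big(\ln(k/\delta)+\sqrt{m\ln m\,\ln(1/\delta)}\big)/\epsilon. \tag{1}$$
Here $2^k$ bounds the ratio of the size of the domain to $r$.

This leaves open whether (1) is necessary and what can be done with fewer users. It also excludes users who travel at different speeds, and the authors single out synchronization as their least natural assumption.

### 1.1 Our Contributions

Let
$$\Gamma:=\frac{m\ln(1/\delta)}{(\epsilon n)^2}.$$
Our algorithms need only $n\gtrsim\ln(k/\delta)/\epsilon$ users. They run in polynomial time, are not told $r$, and need no lower bound on the first step. The points may be noisy, and a third of the trajectories may be arbitrary.

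| Users | Route | Fréchet error | Result |
|---|---|---|---|
| synchronized | arbitrary | $O(r)$ if $\Gamma\lesssim1/\ln m$ | [11] |
| synchronized | arbitrary | $O(r(1+\Gamma^{1/3}))$ | Theorem 7(a) |
| unsynchronized | $\gamma$-direct | $O(\gamma r(1+\Gamma^{1/3}))$ | Theorem 7(b) |
| unsynchronized | arbitrary | $O(r(\ln m+(\Gamma\ln m)^{1/3}))$ | Theorem 7(c) |
| synchronized | arbitrary or 3-direct | $\Omega(r(1+\Gamma^{1/3}))$ | Theorem 14 |

A curve is *$\gamma$-direct*, for $\gamma\ge1$, if the length of every subcurve is at most $\gamma$ times its diameter. Such a curve may cross and retrace itself. Every $\gamma$-packed curve, the standard model of a realistic route [6], is $\gamma$-direct.

The lower bound holds for $\delta\le\min\{n^{-2},10^{-3}\}$, even under all the assumptions of [11]. Thus the factor $\sqrt{\ln m}$ in (1) can be removed, and what remains of that term is optimal.

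Without synchronization there are no corresponding points to average. Aligning everyone to one user would expose that user. We instead ask each trajectory questions whose answers are 1-Lipschitz in the Fréchet distance, so that the answers can be averaged without any alignment. The difficulty is to reconstruct the route from few such answers without letting their errors accumulate.

### 1.2 Related Work

We know of no later improvement of [11]. Private functional mean estimation [20] uses a common time axis. Liang, Shu, and Yi [14] privatize a single curve under a metric relaxation of DP.

Our first stage adapts FriendlyCore [19] and propose-test-release [7]. Optimal maximum error for many queries is due to Ghazi, Kumar, and Manurangsi [12] and, for a restricted range of $\delta$, to Dagan and Kur [5]. Theorem 7(a) can be assembled from these tools and subsampling. The main algorithmic contributions are parts (b) and (c). Our query mechanism combines the geometric budgets of [12] with hierarchical checking, as in interactive coding [17].

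The moving ball in part (b) comes from [11]. The dictionary in part (c) resembles Re-Pair compression [13] and the private doubling of exactly matching substrings by Bernardini et al. [1].

The lower bound uses fingerprinting [3], score functions [4], and the group privacy argument of Steinke and Ullman [18]. Earlier lower bounds for low-accuracy averaging [15, 16] lose logarithmic factors, which we must avoid.

### 1.3 Organization

Section 2 collects background. Section 3 gives the algorithms and proves privacy, and Section 4 proves accuracy. Section 5 gives the lower bound, with one lemma deferred to Appendix A. Section 6 lists open questions.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $m\ge2$, and $k\ge1$. We write $[t]=\{1,\dots,t\}$ and $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. Running times count real arithmetic operations and random samples.

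### 2.1 Differential Privacy

**Definition 1.** Random variables $Y,Y'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for all events $S$, and likewise with $Y,Y'$ exchanged. An algorithm is *$(\epsilon,\delta)$-DP* if this holds for its outputs on any two datasets that differ by adding or removing one user.

**Lemma 2 (Composition [2, 10]).** Consider two runs of an adaptive process. Suppose that, given any common history, their next outputs are $(\eta_t,0)$-indistinguishable, where $\eta_t$ is determined by the history. If always $\sum_t\eta_t^2\le V$, then the runs are $(V/2+\sqrt{2V\ln(1/\delta')},\delta')$-indistinguishable for every $\delta'\in(0,1)$.

We use three standard mechanisms [8] for statistics that change by at most $\Delta$ between the two inputs.

- *Laplace mechanism.* Adding $\mathrm{Lap}(b)$ noise gives $(\Delta/b,0)$-indistinguishability. We have $\Pr[\mathrm{Lap}(b)>tb]=e^{-t}/2$ for $t\ge0$.
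- *Exponential mechanism.* Choosing $u\in\mathcal C$ with probability proportional to $e^{-S_u/(2b)}$ gives $(\Delta/b,0)$-indistinguishability. With probability at least $1-\beta$, the chosen score $S_u$ is within $2b\ln(|\mathcal C|/\beta)$ of the minimum.
- *AboveThreshold.* This $(\epsilon,0)$-DP algorithm scans $t$ statistics until it accepts one. With probability at least $0.99$, every rejected statistic is at most $a$ above the threshold and the accepted one is at most $a$ below it, where $a=O(\Delta\ln(2t)/\epsilon)$.

### 2.2 Trajectories and Curves

A *word* is a nonempty finite sequence of points in the plane, also viewed as a polygonal curve. Its *steps* are the distances between consecutive points. A *factor* is a nonempty contiguous subsequence. A *trajectory* is a word of $m$ points in $[-R,R]^2$.

We write $F$ for the Fréchet distance between curves and $d$ for the discrete Fréchet distance between words. A *coupling* of two words is a sequence of index pairs, from the first pair to the last, that at each move advances one or both indices by one. Then $d$ is the minimum, over couplings, of the largest distance between coupled points. Both $F$ and $d$ satisfy the triangle inequality, and $d$ is computable in quadratic time [9]. For trajectories, let $d_\infty(p,p')=\max_j\|p_j-p'_j\|\ge d(p,p')$.

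**Observation 3.** The following hold for all words.

1. $F(y,u)\le d(y,u)$. If all steps of $y$ and $u$ are at most $r$, then $d(y,u)\le F(y,u)+r$.
2. Concatenations satisfy $d(yy',uu')\le\max\{d(y,u),d(y',u')\}$.
3. Every factor of $y$ is within $d$-distance $d(y,u)$ of some factor of $u$.

The first item is from [9]. The others follow by concatenating and restricting couplings.

### 2.3 Private Trajectory Aggregation

The input consists of trajectories $p^1,\dots,p^n$, and the output is a word $\hat p$ or a failure symbol $\perp$. Privacy must hold for all inputs. When the input follows a curve $C$, the error is $F(C,\hat p)$, taken to be infinite for $\perp$.

## 3 Algorithms

We give three algorithms: **S** for synchronized users, **D** for $\gamma$-direct routes with $\gamma$ known, and **G** for general routes. They share a first stage.

### 3.1 Finding a Scale and a Core

Let $\mathrm{dist}$ denote $d_\infty$ in **S**, and $d$ in **D** and **G**. A trajectory is *admissible at scale $\rho$* if its steps are at most $\rho$. In **D** we also require every factor $y$ to satisfy
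$$\mathrm{len}_\rho(y):=\max_{j_0\le j_1\le\cdots}\sum_t\big(\|y_{j_t}-y_{j_{t-1}}\|-\rho\big)_+\le\gamma(\operatorname{diam}(y)+\rho). \tag{2}$$
Two users, possibly the same one, are *friends* if both trajectories are admissible and their $\mathrm{dist}$ is at most $\rho$. If user $i$ has $a_i$ friends, let $w_i=(2a_i/n-1)_+$. Let $W(\rho)=\sum_iw_i$.

> **Algorithm Core.**
> 1. Set $\hat n=n+\mathrm{Lap}(6/\epsilon)$.
> 2. Run AboveThreshold on $W(2^{t-k}R)$ for $t=1,\dots,k+2$, with threshold $\hat n/6$, sensitivity 3, and privacy parameter $\epsilon/6$. Let $\rho$ be the accepted scale and $W=W(\rho)$. If there is none, return $\perp$.
> 3. Set $\hat W=W-3-(18/\epsilon)\ln(1/\delta)+\mathrm{Lap}(18/\epsilon)$. If $\hat W\le0$ or $W=0$, return $\perp$.
> 4. Set $q=3/\hat W$, $V=\epsilon^2/(16\ln(2/\delta))$, $\sigma=q/\sqrt V$, and $\nu=2\rho\sigma$.
> 5. Let $\mu$ be the distribution giving $p^i$ probability $w_i/W$. It remains secret.

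Call two distributions on trajectories *close* if their total variation distance is at most $q$ and the union of their supports has $\mathrm{dist}$-diameter at most $2\rho$. A statistic is *stable* if it changes by at most $2\rho q$ between close distributions.

A *query* is a real function $g$ on trajectories that is 1-Lipschitz for $\mathrm{dist}$. Its mean $\bar g=\mathbb E_{p\sim\mu}g(p)$ is stable. So is $\max_t|v_t-\bar g_t|$, for queries $g_t$ and fixed numbers $v_t$.

A *release with parameter $b$* is one use of the Laplace or exponential mechanism, with that parameter, on stable statistics. Its *cost* is $(\nu/b)^2$.

**Lemma 4.** Suppose that Core is followed by a stage that accesses the data only through releases, whose total cost is always at most 1. Then the combined algorithm is $(\epsilon,\delta)$-DP.

*Proof of Lemma 4.* Adding a user to a dataset of size $n$ changes each existing user's fraction of friends by at most $1/(n+1)$. The weight vector therefore changes by at most $2n/(n+1)+1\le3$ in $\ell_1$ norm. Hence $(\hat n,\rho,\hat W)$ is $(\epsilon/2,0)$-DP.

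Two users with positive weight in the same dataset have a common friend. The same is true if one has positive weight in the smaller dataset and the other in the larger. Indeed, they then have at least $(n+1)/2$ and more than $(n+1)/2$ friends, respectively, among $n+1$ users. So all these trajectories are within $2\rho$ of each other.

Now take neighboring datasets, in either order, with total weights $W,W'$. On the first, $\hat W\le W-3$ except with probability $\delta/2$. If $0<\hat W\le W-3$, then $W,W'>0$ and
$$\|\mu-\mu'\|_1\le\big(\|w-w'\|_1+|W-W'|\big)/W\le2q.$$
Thus $\mu,\mu'$ are close. A release has $\eta=2\rho q/b$, so $\eta^2$ is $V$ times its cost. By Lemma 2 the second stages are $(\epsilon/2,\delta/2)$-indistinguishable. Integrating over $(\hat n,\rho,\hat W)$ and adding the exceptional probability proves the lemma. □

### 3.2 Answering Queries by Rewinding

Consider a deterministic procedure that is meant to ask at most $Q$ adaptive queries. Let $H=\lceil\log_2Q\rceil$. We pad the procedure with zero queries, or cut it off with output $\perp$, so that it asks exactly $2^H$. Set
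$$b_h=40\nu\sqrt Q\,2^{-h/4},\qquad s_h=(h+4)b_h,\qquad B_h=2(s_0+\dots+s_h).$$

> **Algorithm Rewind.** Call Run($H$) and return the procedure's output. If a release would raise the total cost above 1, return $\perp$ instead of making it.
>
> *Run(0).* Answer the next query $g$ with $\bar g+\mathrm{Lap}(b_0)$.
>
> *Run($h$), for $h\ge1$.* Call Run($h-1$) twice. Let $E$ be the largest absolute error of these $2^h$ answers. If $E+\mathrm{Lap}(b_h)\le B_{h-1}+s_h$, accept them. Otherwise erase them, rewind the procedure, and try again.

### 3.3 Subsampling and Tracking

For a sufficiently large absolute constant $\kappa_0$, set
$$L=\big\lceil\kappa_0\big(1+(m\sigma^2)^{1/3}\big)\big\rceil,\qquad\tau=L\rho,\qquad Q=\lceil2+300m/L\rceil. \tag{3}$$
Algorithm **S** applies Rewind to the procedure *Subsample*. It queries both coordinates of $p_1,p_{1+L},p_{1+2L},\dots$ and returns the answers as a word.

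Algorithm **D** applies Rewind to the procedure *Track*. It follows the route through a sequence of balls, choosing each radius so that the place where the route leaves the ball is unambiguous. Set
$$J=\lceil50\gamma\rceil,\qquad\omega=2\tau,\qquad\alpha=8J\omega.$$
At the start of round $s$, Track holds centers $z_1,\dots,z_s$ and radii $x_1,\dots,x_{s-1}$. A *passage of $p$ with slack $\eta$* is a sequence $1=j_0\le\dots\le j_{s-1}$ such that, for every $t\in[s-1]$,
$$\|p_{j_t}-z_t\|\ge x_t-\eta\qquad\text{and}\qquad\|p_j-z_t\|\le x_t+\rho+\eta\quad(j_{t-1}\le j\le j_t).$$
For a radius $x$ and a point $z$, let $G_{x,z}(p)$ be the least $\eta\ge0$ for which there are such a passage and indices $j_{s-1}\le j'\le j''$ with
$$\begin{aligned}
\|p_j-z_s\|&\le x-4\omega+\eta&&(j_{s-1}\le j\le j'),\\
\|p_{j''}-z_s\|&\ge x+3\omega-\eta,\\
\|p_j-z\|&\le\alpha/4+\eta&&(j'\le j\le j'').
\end{aligned} \tag{4}$$

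> **Procedure Track.**
> 1. Query both coordinates of $p_1$, and let $z_1$ be the answer. If $\alpha>2m\rho$, return $(z_1)$.
> 2. For $s=1,2,\dots$, query $G_{x,z}$ for all $x\in\{\alpha+(8i-4)\omega:i\in[J]\}$ and $z\in z_s+(\alpha/8)\{-16,\dots,16\}^2$. If some answer is at most $\tau$, let $(x_s,z_{s+1})$ be the first such pair. Otherwise return $(z_1,\dots,z_s)$.

### 3.4 Growing a Dictionary

A tight spiral may have no unambiguous exit from a ball, so **G** takes a different approach. A *dictionary* $\mathcal D$ is a finite set of words closed under taking factors. Let $\mathcal D^{\le t}$ be the set of concatenations of between 1 and $t$ of its words. Define
$$g_{u,K,\mathcal D}(p)=\min_{y\text{ a factor of }p}\max\big\{d(y,u)-K,\;K-d(y,\mathcal D^{\le3})\big\}. \tag{5}$$
This is negative when $u$ describes a part of $p$ that three existing words cannot describe.

Set $\ell=\lceil\log_2m\rceil$ and $L'=\lceil(m\ell\sigma^2)^{1/3}\rceil$. Let $H'\ge0$ be the least integer with $3\cdot2^{H'}\ge m/(L'\ell)$. Set
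$$M_h=3\cdot2^{H'-h},\qquad b'_h=3\nu\sqrt{M_0}\,2^{-h/4},\qquad K_0=3L'\rho.$$

> **Algorithm Grow** (the second stage of **G**).
> 1. Add $\mathrm{Lap}(2\nu)$ to each coordinate of $\mathbb E_\mu p_1$, obtaining a point $a$.
> 2. Let $\mathcal D$ consist of all words of at most $\ell$ points in the grid $a+L'\rho\{-m-22,\dots,m+22\}^2$ whose consecutive points differ by at most $L'\rho$ in each coordinate.
> 3. For $h=0,\dots,H'$:
>    - Fix $\mathcal C_h=\mathcal D^{\le6}$. Set $\Delta_h=5\rho+2b'_h\ln(100M_0|\mathcal C_h|)$ and $K_{h+1}=K_h+2\Delta_h$. Selections at this level use the exponential mechanism on $\mathcal C_h$ with parameter $b'_h$.
>    - If $h<H'$, repeat $M_h$ times: select $u$ with score $\bar g_{u,K_h+\Delta_h,\mathcal D}$, and add all factors of $u$ to $\mathcal D$.
>    - If $h=H'$, select $u$ with score $\mathbb E_\mu d(p,u)$ and return it.

**Lemma 5.** Algorithms **S**, **D**, and **G** are $(\epsilon,\delta)$-DP and run in time polynomial in $n,m,k$. Moreover, $|\mathcal C_h|=m^{O(1)}$.

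*Proof of Lemma 5.* We first check that the functions used are queries. This is clear for the coordinates and for $d(\cdot,u)$. For (5) it follows from Observation 3(3) and the triangle inequality.

For $G_{x,z}$, take an optimal coupling of $p$ and $p'$, and let $\phi(j)$ be the first index coupled to $j$. Then $\phi$ is nondecreasing and $\phi(1)=1$. Every index in $[\phi(i),\phi(j)]$ is coupled to an index in $[i,j]$. Applying $\phi$ to a passage and to $j',j''$ therefore increases the slack by at most $d(p,p')$.

Rewind enforces its cost limit. The cost of Grow is at most
$$\frac12+\sum_h\frac{M_h2^{h/2}}{9M_0}\le\frac12+\frac19\sum_{h\ge0}2^{-h/2}<1.$$
Privacy follows from Lemma 4.

Rewind makes at most $1600Q$ releases. Both $\mathrm{len}_\rho$ and $G_{x,z}$ are computable by dynamic programming. In Grow, $M_0=O(m)$ and the initial dictionary has at most $(2m+45)^29^\ell$ words. At most $2M_0$ words are selected, each with at most $6^{H'+1}\ell=m^{O(1)}$ points. So the dictionary and candidate sets have polynomial size, and (5) can be evaluated by enumeration. □

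## 4 Utility Analysis

### 4.1 Model and Assumptions

**Assumption 6.** There are a curve $C$, a number $r\in[2^{-k}R,R]$, and a set of at least $2n/3$ *good* users. Every good trajectory $p$ has steps at most $r$ and satisfies $F(p,C)\le r$.

The input is *synchronized* if, in addition, $d_\infty(p,p')\le r$ for all good trajectories $p,p'$.

**Theorem 7.** Suppose that Assumption 6 holds and $n\ge\kappa\ln(k/\delta)/\epsilon$, for a sufficiently large absolute constant $\kappa$. Each of the following holds with probability at least $0.9$.

- (a) If the input is synchronized, the output of **S** satisfies $F(C,\hat p)=O(r(1+\Gamma^{1/3}))$.
- (b) If $C$ is $\gamma$-direct, the output of **D** satisfies $F(C,\hat p)=O(\gamma r(1+\Gamma^{1/3}))$.
- (c) With no further assumption, the output of **G** satisfies $F(C,\hat p)=O(r(\ln m+(\Gamma\ln m)^{1/3}))$.

For comparison we recall Assumption 12 of [11], which we call the *sampling model*. It has parameters $r_{\rm lo},r_{\rm up}\in[2^{-k}R,R]$ and four conditions.

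- There are times $t^i_j$ with $p^i_j=C(t^i_j)$.
- All times with index $j$ strictly precede all times with index $j+1$.
- For $0\le j\le m$, the part of $C$ from the earliest time with index $j$ to the latest with index $j+1$ has diameter less than $r_{\rm up}$. Indices $0$ and $m+1$ denote the endpoints of $C$.
- Every user's first step is at least $r_{\rm lo}$.

Such inputs satisfy Assumption 6 with $r=r_{\rm up}$, with all users good and synchronized. This follows from Observation 14 of [11] and its Lemma 15, applied to one user at a time.

Our proofs fix a single trajectory $c$ in the support of $\mu$. It is close to $C$, and every query mean is close to the value of the query at $c$. It then suffices to reconstruct $c$.

### 4.2 Core and Query Guarantees

**Lemma 8.** In each case of Theorem 7, with probability at least $0.97$, Core does not fail and
$$\rho\le6r,\qquad\sigma\le1,\qquad m\sigma^2=O(\Gamma).$$
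In this event, every $c$ in the support of $\mu$ is admissible, $F(c,C)\le7r$, and $|\bar g-g(c)|\le2\rho$ for every query $g$.

*Proof of Lemma 8.* At any scale $\rho\ge3r$, all good users are friends. The distance condition follows from synchronization or from Observation 3(1). To verify (2) in case (b), match a good trajectory to $C$ within distance $\rho/2$. A factor $y$ is matched to a subcurve of diameter at most $\operatorname{diam}(y)+\rho$ and length at least $\mathrm{len}_\rho(y)$.

At such a scale each good user has weight at least $1/3$, so $W(\rho)\ge2n/9$. The first such scale in the list is less than $6r$.

For large $\kappa$, with probability at least $0.97$, we have $|\hat n-n|\le n/10$, the error $a$ of AboveThreshold is at most $n/50$, and $\hat W\ge W-n/50$. Since $1.1/6+1/50<2/9$, a scale $\rho\le6r$ is accepted. Also $\hat W\ge(0.9/6-2/50)n\ge n/10$. Hence $\sigma\le120\sqrt{\ln(2/\delta)}/(\epsilon n)$, which gives both bounds on $\sigma$.

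A user of positive weight has more than $n/2$ friends. That user is therefore admissible and has a good friend, so $F(c,C)\le\rho+r$. The last claim holds because the support has diameter at most $2\rho$. □

For the rest of this section we condition on this event and fix $c$.

**Lemma 9.** With probability at least $0.97$, Rewind finishes within its cost limit and every retained answer is within $4800\nu\sqrt Q$ of the mean of its query.

*Proof of Lemma 9.* First ignore the cost limit, and let $\beta_h=e^{-h-4}$. We claim that, from any history, Run($h$) accepts answers of maximum error above $B_h$ with probability at most $\beta_h$. For $h=0$ this is the Laplace tail bound.

For $h\ge1$, the attempts within one call are independent and identically distributed. By induction, an attempt has $E\le B_{h-1}$ with probability at least $1-2\beta_{h-1}$. It is therefore accepted with probability at least
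$$1-2\beta_{h-1}-\beta_h/2\ge1-3\beta_{h-1}\ge1/2.$$
It is accepted with $E>B_h$ with probability at most $\beta_h/2$. This proves the claim. Moreover,
$$B_H\le2b_0\sum_{h\ge0}(h+4)2^{-h/4}\le120b_0=4800\nu\sqrt Q.$$

The expected number of releases with parameter $b_h$ is at most $2^{H-h}\prod_{t\ge0}(1-3\beta_t)^{-1}\le2\cdot2^{H-h}$. Each costs $2^{h/2}/(1600Q)$. As $2^H\le2Q$, the expected total cost is less than $0.01$. By Markov's inequality, the overall failure probability is at most $0.01+e^{-4}<0.03$. □

### 4.3 Tracking Guarantee

**Lemma 10.** Suppose that every query $g$ of Track is answered within $\tau$ of $g(c)$. Then Track asks at most $Q$ queries and returns a word $\hat p$ with $d(c,\hat p)\le2\alpha$.

*Proof of Lemma 10.* We have $\rho<\omega\le\alpha/400$ and $\|c_1-z_1\|\le\sqrt2\tau\le\alpha/2$. If $\alpha>2m\rho$, all of $c$ lies within $\alpha$ of $z_1$, and we are done. Assume $\alpha\le2m\rho$.

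Let $I_0=\{1\}$. Given $I_{t-1}$, let $e_t(x)$ be the first index $j\ge\min I_{t-1}$ with $\|c_j-z_t\|\ge x$, if there is one. Define the index interval
$$I_t=[e_t(x_t-2\omega),\,e_t(x_t+2\omega)].$$
We maintain the following invariant at the start of round $s$:

> The intervals $I_0,\dots,I_{s-1}$ exist, and $\|c_j-z_t\|\le\alpha/2$ whenever $t\le s$ and $j\in I_{t-1}$.

It holds for $s=1$. It implies that $e_t(x)>\max I_{t-1}$ for $x>\alpha/2$.

*Passages are confined to the intervals.* The indices $j_t=e_t(x_t)$ form a passage of $c$ with slack 0, because steps are at most $\rho$. We claim that every passage of $c$ with slack $\omega$ has $j_t\in I_t$ for all $t<s$.

Suppose inductively that $j_{t-1}\in I_{t-1}$. Since $\|c_{j_t}-z_t\|\ge x_t-\omega$, we have $j_t\ge\min I_t$. Every point with index between $\min I_{t-1}$ and $j_t$ is within $\max\{\alpha/2,\,x_t+\rho+\omega\}<x_t+2\omega$ of $z_t$. Thus $j_t<\max I_t$, proving the claim.

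*An accepted pair preserves the invariant.* If $(x,z)$ is accepted, then $G_{x,z}(c)\le2\tau=\omega$. Take indices satisfying (4) with slack $\omega$. By the claim, $j_{s-1}\in I_{s-1}$. The invariant and the first line of (4) show that all points with index from $\min I_{s-1}$ to $j'$ are within $x-3\omega$ of $z_s$. The second line shows that $e_s(x+2\omega)$ exists and is at most $j''$. Hence $I_s\subseteq[j',j'']$. By the third line, its points are within $\alpha/4+\omega\le\alpha/2$ of $z$.

*Some pair is accepted if $e_s(2\alpha)$ exists.* Let $f_i=e_s(\alpha+8i\omega)-1$ for $0\le i\le J$. The factor $y$ of $c$ from $f_0$ to $f_J$ lies within $2\alpha$ of $z_s$. By (2), $\mathrm{len}_\rho(y)\le5\gamma\alpha$. If each of the $J$ factors from $f_{i-1}$ to $f_i$ had diameter above $\alpha/8$, we would have
$$\mathrm{len}_\rho(y)>J(\alpha/8-\rho)\ge J\alpha/10\ge5\gamma\alpha.$$
So one of them, say the $i$th, has diameter at most $\alpha/8$.

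Put $x=\alpha+(8i-4)\omega$, $j'=f_{i-1}$, and $j''=f_i$. Let $z$ be a queried grid point within $\alpha/8$ of $c_{j'}$. Together with the passage of slack 0, these choices satisfy (4) with $\eta=0$. For the second line we use $\|c_{j''}-z_s\|\ge x+4\omega-\rho$. Thus $G_{x,z}(c)=0$, and its answer is at most $\tau$.

*Number of queries and error.* From $\min I_{t-1}$ to $\min I_t$, the distance to $z_t$ grows from at most $\alpha/2$ to at least $\alpha$. This takes at least $\alpha/(2\rho)$ steps. There are therefore at most $1+2m\rho/\alpha\le4m\rho/\alpha$ rounds, and at most $2+33^2J\cdot4m\rho/\alpha\le Q$ queries.

In the last round $s$, the index $e_s(2\alpha)$ does not exist. Cut $c$ just before $\min I_1,\dots,\min I_{s-1}$. The $t$th piece lies within $2\alpha$ of $z_t$ for every $t\le s$. □

### 4.4 Dictionary Guarantee

A *$K$-parse* of a word is a partition into consecutive factors, each within $d$-distance $K$ of a dictionary word. Let $P_K(\mathcal D)$ be the least number of pieces in a $K$-parse of $c$. It is nonincreasing in $K$ and in $\mathcal D$.

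**Lemma 11.** A word $y$ has a $K$-parse with at most $t$ pieces if and only if $d(y,\mathcal D^{\le t})\le K$.

*Proof of Lemma 11.* The forward direction is Observation 3(2). Conversely, take a coupling within distance $K$ between $y$ and a concatenation $u_1u_2\cdots$. The points coupled to $u_i$ form a factor within $K$ of $u_i$. Assign each index of $y$ to the first $u_i$ to which it is coupled. This partitions $y$ into factors of those factors. Now apply Observation 3(3) and the closure of $\mathcal D$. □

The next lemma shows that an entire level of selections increases the error only once.

**Lemma 12.** Let $h<H'$. Suppose that $P_{K_h}(\mathcal D)\le M_h$ at the start of level $h$. Suppose also that each word selected in this level has a score at $c$ less than $\Delta_h$ above the minimum score at $c$. Then $P_{K_{h+1}}(\mathcal D)\le M_{h+1}$ at the end of the level.

*Proof of Lemma 12.* Suppose not. By monotonicity, $P_{K_{h+1}}(\mathcal D)>M_h/2$ throughout the level. Put $K=K_h+\Delta_h$. We show that every selection decreases $P_K(\mathcal D)$.

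Group the pieces of the initial $K_h$-parse into at most $M_h/6$ consecutive groups of at most six. Each group is a factor within $K_h$ of a word in $\mathcal C_h$. At any time during the level, some group $y$ has $d(y,\mathcal D^{\le3})>K_{h+1}$. Otherwise Lemma 11 would give $P_{K_{h+1}}(\mathcal D)\le M_h/2$. So the minimum of (5) at $c$ over $\mathcal C_h$ is at most $-\Delta_h$.

The selected word $u$ therefore has negative score at $c$. That is, some factor $y'$ of $c$ satisfies
$$d(y',u)<K<d(y',\mathcal D^{\le3}).$$
Take an optimal $K$-parse of $c$ for the current dictionary. By Observation 3(3), it restricts to a $K$-parse of $y'$. By Lemma 11, at least four of its pieces meet $y'$. The second and third of these lie inside $y'$, so their union is within $K$ of a factor of $u$. Once the factors of $u$ are added, these two pieces can be merged.

Thus $P_K(\mathcal D)$ starts at no more than $M_h$ and decreases $M_h$ times. This is impossible, since it is positive. □

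### 4.5 Aggregation Error Guarantee

*Proof of Theorem 7.* By Lemma 8 and Observation 3(1), it suffices to bound $d(c,\hat p)$.

For (a) and (b), Lemma 9 shows that with probability at least $0.97$ every answer differs from $g(c)$ by at most
$$2\rho+9600\rho\sigma\sqrt Q\le2\rho+9600\rho\Big(\sqrt3+\sqrt{300m\sigma^2/L}\Big)\le\tau.$$
The last inequality holds for large $\kappa_0$, since (3) gives $L\ge\kappa_0$ and $m\sigma^2\le(L/\kappa_0)^3$. Note that $\tau=O(r(1+\Gamma^{1/3}))$.

Subsample asks $2\lceil m/L\rceil\le Q$ queries. Coupling each block of $L$ points of $c$ to its output point gives $d(c,\hat p)\le L\rho+\sqrt2\tau\le3\tau$. This proves (a). Lemma 10 proves (b), since $\alpha=O(\gamma\tau)$.

For (c), with probability at least $1-2e^{-5}$ both coordinates of $a$ are within $2\rho+10\nu\le22\rho$ of those of $c_1$. Round $c_1,c_{1+L'},c_{1+2L'},\dots$ down to the grid in each coordinate. The resulting word is within $3L'\rho$ of $c$, and its consecutive points differ by at most $L'\rho$ in each coordinate. It splits into $\lceil m/(L'\ell)\rceil\le M_0$ initial dictionary words. So $P_{K_0}(\mathcal D)\le M_0$ initially.

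There are at most $2M_0$ selections. With probability at least $0.98$, each selection at level $h$ has mean score within $\Delta_h-5\rho$ of the minimum. Its score at $c$ is then within $\Delta_h-\rho$ of the minimum at $c$. By Lemma 12, $P_{K_{H'}}(\mathcal D)\le3$ at the last level. The output therefore satisfies
$$d(c,\hat p)\le K_{H'}+\Delta_{H'}=O\big(L'\rho+\ell\rho+\nu\ell\sqrt{M_0}\big).$$
Here we used $H'=O(\ell)$, $\ln|\mathcal C_h|=O(\ell)$, and the geometric decay of $b'_h$.

Finally, $M_0\le3+2m/(L'\ell)$, $\sigma\le1$, and $\sigma\sqrt{m\ell/L'}\le L'$. The error is thus $O(\rho(\ell+L'))$, which proves (c). In each case the total failure probability is below $0.1$. □

Theorem 18 of [11] also bounds the distance to the pointwise average $\tilde p$. It uses an inflation parameter that is at least $r_{\rm up}/r_{\rm lo}$. We can remove the factor $\sqrt{\ln m}$ from that bound as well.

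**Corollary 13.** In the sampling model, suppose that $\lambda\ge\max\{1,r_{\rm up}/r_{\rm lo}\}$ is given and $n\ge\kappa\ln(k/\delta)/\epsilon$. With probability at least $0.9$, a polynomial-time $(\epsilon,\delta)$-DP algorithm achieves
$$F(\tilde p,\hat p)=O(\lambda r_{\rm up}\sqrt\Gamma),\qquad F(C,\hat p)\le r_{\rm up}\big(1+O(\lambda\sqrt\Gamma)\big).$$

*Proof of Corollary 13.* Run Core as in **S**, but multiply the accepted scale by $\lambda$ before computing $W$. Lemma 4 is unaffected. In the event of Lemma 8, some user is admissible at the accepted scale, so that scale is at least $r_{\rm lo}$. After inflation, all users are friends and $\mu$ is uniform. Query all $2m$ coordinates and apply Lemma 9. The second bound uses $F(C,\tilde p)\le r_{\rm up}$ [11, Lemma 15]. □

## 5 Lower Bound

**Theorem 14.** Let $n\ge\ln(1/\delta)/\epsilon$, $\delta\le\min\{n^{-2},10^{-3}\}$, and $5\cdot2^{-k}R\le r\le R/m$. For every $(\epsilon,\delta)$-DP algorithm there is an instance of the sampling model, with $r_{\rm up}=r$ and $r_{\rm lo}=r/5$, on which
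$$F(C,\hat p)=\Omega\big(r(1+\Gamma^{1/3})\big)$$
with probability greater than $1/4$. The same bound holds for synchronized instances of Assumption 6 with a 3-direct curve.

We reduce from a problem about vectors. Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere; this is the classical density of least Fisher information on that interval. Divide the users into $N=\lceil n/g\rceil$ groups of size at most $g=\lceil\ln(1/\delta)/(8\epsilon)\rceil$. Then $N\le9\epsilon n/\ln(1/\delta)$.

For positive integers $A,T$, draw $\zeta_j$ and $\xi_{ij}$ independently from $\varphi$, for $i\in[N]$ and $j\in[T]$. Put $\theta_j=A\zeta_j$. Every user in group $i$ holds the vector with entries $x_{ij}=\theta_j+\xi_{ij}$.

**Lemma 15.** Under the conditions on $n,\delta$ in Theorem 14, suppose that $T\ge10^5A^2N^2\ln(1/\delta)$. Then no $(\epsilon,\delta)$-DP algorithm outputs $\hat\theta\in[-A,A]^T$ with $\|\hat\theta-\theta\|_\infty\le A/1000$ with probability at least $3/4$.

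The proof is in Appendix A.

*Proof of Theorem 14.* Rescale so that $r=5$. All curves below fit in the domain. Let $A=\lfloor\Gamma^{1/3}/400\rfloor$.

If $A<10^5$, it suffices to prove a constant lower bound. Give every user the trajectory $p_t=(t,0)$. The segments from $(1,0)$ to $(m,0)$ and from $(1,0)$ to $(m+1,0)$ are both valid curves in both models. They are at distance 1. So for one of them the error is at least $1/2$ with probability at least $1/2$.

Now let $A\ge10^5$ and $T=\lfloor m/(2A)\rfloor$. Since $\Gamma\le m$, we have $T\ge m/(4A)$. Lemma 15 applies because
$$10^5A^2N^2\ln(1/\delta)\le81\cdot10^5A^2m/\Gamma\le m/(4A).$$

Let $y_i$ interpolate linearly between the values $y_i(2Aj)=x_{ij}$, and be constant beyond the extreme knots. These functions are 2-Lipschitz and differ pairwise by at most 2. Give each user in group $i$ the trajectory $p_t=(t,y_i(t))$, $t\in[m]$. Any two input points whose indices differ by at most one are within $\sqrt{17}<5$ of each other.

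For the sampling model, let $C$ be the polygon through all first points, then all second points, and so on. All four conditions hold. For the second statement, let $C$ be the graph of $y_1$ on $[1,m]$, which is 3-direct. In both cases $C$ is within Fréchet distance 5 of that graph.

Given an output curve, take its first point whose horizontal coordinate is nearest to $2Aj$. Let $\hat\theta_j$ be its vertical coordinate, clipped to $[-A,A]$. For the output $\perp$, take $\hat\theta=0$. This is a DP algorithm for the vector problem.

Suppose that $F(C,\hat p)\le A/10^4$. The output is then within $E=A/10^4+5$ of the graph of $y_1$. The chosen point has horizontal coordinate within $E$ of $2Aj$. It is therefore within $E$ of some $(t,y_1(t))$ with $|t-2Aj|\le2E$. Consequently
$$|\hat\theta_j-\theta_j|\le E+4E+1\le A/1000\quad\text{for all }j.$$
By Lemma 15 this has probability less than $3/4$. Averaging gives a fixed instance on which the error exceeds $A/10^4$ with probability greater than $1/4$. □

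## 6 Conclusions

In the parameter range shared by Theorems 7 and 14, the optimal error is $\Theta(r(1+\Gamma^{1/3}))$. This holds both in the model of [11] and for unsynchronized users on $O(1)$-direct routes.

For arbitrary routes without synchronization, our bounds differ by a factor of at most $O(\ln m)$. We do not know whether a polynomial-time algorithm can close this gap. We have not optimized the constants, and the running time of Grow is a polynomial of high degree, so practical versions remain to be developed.

## A Proof of Lemma 15

Suppose that such an algorithm exists. Let $s(x)=-\varphi'(x)/\varphi(x)=\pi\tan(\pi x/2)$. For $\xi\sim\varphi$, integration gives
$$\mathbb E\,s(\xi)=0,\qquad\mathbb E\,\xi s(\xi)=1,\qquad\mathbb E\,s(\xi)^2=\pi^2<10.$$
Let $\bar s$ be $s$ clipped to $[-2000AN,2000AN]$. It has mean zero by symmetry. Define
$$Z_i=\sum_j\hat\theta_j\bar s(\xi_{ij}).$$

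**Accuracy makes some $Z_i$ large.** Given the data, the $\theta_j$ are independent of each other and of $\hat\theta$. The conditional density of $\theta_j$ at $t$ is proportional to $\varphi(t/A)\prod_i\varphi(x_{ij}-t)$. This function is continuously differentiable and compactly supported, so its derivative integrates to zero. Its logarithmic derivative at $\theta_j$,
$$U_j=\sum_is(\xi_{ij})-s(\zeta_j)/A,$$
therefore has conditional mean zero. Also $\mathbb E\,U_j^2=\pi^2(N+A^{-2})\le20N$.

Write $\sum_iZ_i=S_1+S_2+S_3+S_4$, where
$$S_1=\sum_j\zeta_js(\zeta_j),\qquad S_2=\sum_j\frac{\hat\theta_j-\theta_j}{A}\,s(\zeta_j),$$
$$S_3=\sum_j\hat\theta_jU_j,\qquad S_4=\sum_{i,j}\hat\theta_j\big(\bar s(\xi_{ij})-s(\xi_{ij})\big).$$
We bound these terms by the inequalities of Chebyshev and Markov.

- $S_1$ has mean $T$ and variance at most $10T$. Thus $\Pr[S_1<T/2]\le40/T<0.001$.
- When $\hat\theta$ is accurate, $|S_2|\le10^{-3}\sum_j|s(\zeta_j)|$. This bound exceeds $T/8$ with probability at most $8\pi/1000<0.03$.
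- Conditional independence removes the cross terms of $S_3^2$, so $\mathbb E\,S_3^2\le20A^2NT$. Thus $\Pr[|S_3|>T/8]\le1280A^2N/T<0.02$.
- Since $|s-\bar s|\le s^2/(2000AN)$, we have $\mathbb E|S_4|\le T/200$. Thus $\Pr[|S_4|>T/8]\le0.04$.

With probability at least $3/4-0.1>1/2$, we therefore have $\sum_iZ_i\ge T/8$. In that event some $Z_i$ is at least $T/(8N)$.

**Privacy keeps every $Z_i$ small.** Run the algorithm without group $i$, and let $Z'_i$ be the resulting value of $Z_i$. The output is now independent of $(\xi_{ij})_j$. Given the output, $Z'_i$ is a sum of independent centered terms. Each is at most $2000A^2N$ in absolute value, and their total variance is at most $10A^2T$. Bernstein's inequality gives
$$\Pr\Big[Z'_i\ge\frac T{8N}\Big]\le\exp\Big(-\frac T{12000A^2N^2}\Big)\le\delta.$$

Let $g_i\le g$ be the size of group $i$. Apply Definition 1 once for each of its users, with $\zeta,\xi$ fixed, and then average. This gives
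$$\Pr[Z_i\ge T/(8N)]\le e^{g\epsilon}(\delta+g_i\delta).$$
We have $e^{g\epsilon}\le e\,\delta^{-1/8}$ and $N\le n\le\delta^{-1/2}$. The sum of these probabilities over $i$ is therefore at most $2e\,\delta^{3/8}$, which is less than $1/2$ for $\delta\le10^{-3}$. This contradicts the first part. □
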